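# Tight Discretisation Bounds for Continuous-Time Markov Games at High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how finely time must be divided in order to solve a normed continuous-time Markov game with time bound $T$ to precision $\pi$. All bounds are worst-case over games of arbitrary size. For large $T$ and $\pi\le cT^{-3/2}$, we show that $\Theta(T^{5/4}/\sqrt\pi)$ intervals are necessary and sufficient for a $\pi$-optimal strategy. The same number of evaluations of the Bellman operator is necessary and sufficient for a deterministic algorithm that accesses the game only through such evaluations. The lower bounds hold for a single absorbing goal when $\pi\le cT^{-5/2}$. We also determine the accuracy of the $\varepsilon$-nets of Fearnley, Rabe, Schewe and Zhang. For every fixed level $k\ge2$, large $T$ and $\varepsilon\le c_k/T$, their worst-case global error is $\Theta(\varepsilon^k\sqrt T)$. The previous bound was $O(\varepsilon^kT)$.

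## 1 Introduction

Continuous-time Markov games model systems in which random delays interact with the decisions of a controller and an adversary. The basic verification question for them is *time-bounded reachability*: with what probability can the controller ensure that the system is in a goal region after $T$ time units? We measure time so that transitions occur at rate one.

Optimal strategies with finitely many switching points exist, both for one player [11] and for two [14]. Exact analysis is difficult. Even for one player, decidability of the threshold problem is known only under Schanuel's conjecture [10]. Algorithms therefore approximate the value to a precision $\pi$.

First-order discretisation [12] uses $O(T^2/\pi)$ intervals. Adaptive methods [2,3] and repeated uniformisation [4] often do much better in practice. Fearnley, Rabe, Schewe and Zhang [6] improved the worst case with a hierarchy of *$\varepsilon$-nets*, whose level $k$ needs $O(T^{1+1/k}\pi^{-1/k})$ intervals. To our knowledge, these are still the best published interval bounds that hold for games of every size, and no matching lower bounds are known.

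From level two onwards, a net computes the envelope of all actions over each interval. This is more than a *Bellman backup*, which optimises against a single vector. The authors of [6] also considered Runge–Kutta methods, which need only backups, and showed that their step error can degrade to order $\varepsilon^2$ at a switching point. This leaves open both what backups can achieve and whether the bounds for nets are the right ones.

**Our contribution.** We answer both questions when the precision is high relative to the time bound. Table 1 lists the results.

| Quantity | Bound from [6] | Tight bound | Range of tightness |
|---|---|---|---|
| Intervals of a $\pi$-optimal strategy | $O(T^2/\pi)$ | $\Theta(T^{5/4}\pi^{-1/2})$ | $\pi\le cT^{-3/2}$ |
| Backups of a deterministic algorithm | $O(T^2/\pi)$ | $\Theta(T^{5/4}\pi^{-1/2})$ | $\pi\le cT^{-3/2}$ |
| Intervals of double nets | $O(T^{3/2}\pi^{-1/2})$ | $\Theta(T^{5/4}\pi^{-1/2})$ | $\pi\le cT^{-3/2}$ |
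| Intervals of triple nets | $O(T^{4/3}\pi^{-1/3})$ | $\Theta(T^{7/6}\pi^{-1/3})$ | $\pi\le cT^{-5/2}$ |
| Intervals of quadruple nets | $O(T^{5/4}\pi^{-1/4})$ | $\Theta(T^{9/8}\pi^{-1/4})$ | $\pi\le cT^{-7/2}$ |

*Table 1. Bounds that are independent of the size of the game, for large $T$. For nets, we count the intervals from which on every uniform grid approximates the value to precision $\pi$.*

Our main construction is a game in which one player has $\Theta(T/\varepsilon)$ actions at one location. Each action is profitable only during a window of length $\Theta(\varepsilon)$, and it earns $\Theta(\varepsilon^2/\sqrt T)$ there. Play almost always returns to the same location afterwards, so this profit is collected $\Theta(T)$ times. A strategy or algorithm that misses most of the actions therefore loses $\Omega(\varepsilon^2\sqrt T)$.

The first two bounds are attained by the explicit midpoint method. Its errors at switching points telescope, however many switching points there are. Hence a Runge–Kutta method matches double nets without computing envelopes, while no deterministic method based on backups matches triple nets.

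Some ingredients are known. The decay estimate in Lemma 2 is a continuous-time form of the asymptotic regularity bound for nonexpansive maps [1,5]. The exponent $1/2$ of $1/\pi$, and the idea of hiding a perturbation between queries, are familiar from the quadrature of convex functions [13]. Oracle bounds for smooth differential equations are discussed in [9], and integrators for piecewise smooth equations in [7]. The new parts are the games that force the joint dependence on $T$ and $\pi$, and the analysis that matches it.

## 2 Preliminaries

**Definition 1.** A *normed Markov game* $\mathcal M$ consists of:

- a finite set $L=L_r\uplus L_s$ of locations, owned by the reachability player and the safety player, respectively;
- a finite nonempty set $\Sigma(l)$ of actions for each location $l$;
- a distribution $\mathbf P(l,a,\cdot)$ on $L$ for each $a\in\Sigma(l)$;
- an initial distribution and a goal region $G\subseteq L$.

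Transitions, including self-loops, occur at the points of a Poisson process of rate one. The successor is drawn according to the action that the owner of the current location plays at that moment. As in [6], the payoff is the probability of being in $G$ at the deadline. The size $|\mathcal M|$ is the number of nonzero transition probabilities.

**Characterisation of $f$.** Throughout, $t$ denotes the time that *remains*, and $f(l,t)$ is the value of location $l$. For $x\in\mathbb R^L$ and $a\in\Sigma(l)$, put
$$Q_ax=\sum_{l'}\mathbf P(l,a,l')x(l')-x(l),\qquad H(x)(l)=\operatorname*{opt}_{a\in\Sigma(l)}Q_ax,$$
where opt is max on $L_r$ and min on $L_s$. We use the standard characterisation [6,14]
$$\dot f(t)=H(f(t)),\qquad f(0)=\mathbf 1_G. \tag{1}$$
We write $f_x$ for the solution that starts from $x$ instead, $\|\cdot\|$ for the maximum norm, and $z_+$ for $\max(z,0)$. The map $x\mapsto x+H(x)$ is nonexpansive, so $H$ is 2-Lipschitz.

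**Strategies and Backups.** Strategies may use history, time and randomisation. A strategy is *$\pi$-optimal* if it guarantees the value of the game up to $\pi$ against every opponent. It *has $N$ intervals* if $[0,T]$ splits into $N$ intervals, on each of which it plays one fixed action per location. The payoff guaranteed by such a strategy solves (1) with the actions of its player frozen accordingly.

A *backup* takes any vector $x$ and returns $H(x)$. For each location it also returns an optimal action, the first in some fixed order, together with its distribution. A *backup algorithm* is given $L_r$, $L_s$, $G$, $T$, $\pi$ and the initial distribution, and learns about actions only through backups. Its other computations are unrestricted. This covers explicit Runge–Kutta and multistep methods, including those with adaptive step sizes.

**$\varepsilon$-Nets.** Let $\varepsilon\le1$, let $T/\varepsilon$ be an integer, and put $t_n=n\varepsilon$. The net of level $k$ [6] starts from $x_0=\mathbf 1_G$. On the interval $[t_n,t_{n+1}]$ it computes
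$$p_0(s)=x_n,\qquad p_{i+1}(s)=x_n+\int_0^sH(p_i(s'))\,ds',\qquad x_{n+1}=p_k(\varepsilon).$$
Its *global error* is $\max_n\|x_n-f(t_n)\|$.

Constants, including those in $O$-notation, are absolute, except that they may depend on $k$ when a level $k$ is under discussion. Proofs omitted from the main text are in the appendices.

## 3 Upper Bounds for Normed Markov Games

We first show that errors accumulate like $\sqrt T$ rather than $T$. We then apply this to nets and to the midpoint method.

### 3.1 From Step Errors to Global Errors

Let $H_t$ denote either $H$, or $H$ with one player's actions frozen according to a strategy with finitely many intervals. The second part of the following stability lemma allows errors of opposite signs to cancel.

**Lemma 1.** *Let $\dot g=H_t(g)$ and $\dot p=H_t(p)+r$, where $p$ is continuous and piecewise continuously differentiable. Then*
$$\|p(t)-g(t)\|\le\|p(0)-g(0)\|+\int_0^t\|r\|.$$
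*If $t\le1$, the last term may be replaced by $3\max_{s\le t}\|\int_0^sr\|$.*

Values change slowly when the deadline is far away.

**Lemma 2.** *For $t>0$ we have $\|\dot f(t)\|\le\min\{1,1/(2\sqrt t)\}$.*

It is therefore useful to measure step errors relative to $\|H(x)\|$.

**Lemma 3.** *Let $0=\tau_0<\dots<\tau_m=T$, with $\Delta_j=\tau_{j+1}-\tau_j\le1$. Suppose that $z_0=f(0)$ and $\|z_{j+1}-f_{z_j}(\Delta_j)\|\le\eta\Delta_j\|H(z_j)\|$ for all $j<m$. Then*
$$\max_j\|z_j-f(\tau_j)\|\le\sum_{j<m}\eta\Delta_j\|H(z_j)\|\le4e^{2\eta T}\eta\sqrt T.$$

### 3.2 $\varepsilon$-Nets

Consider an interval of a net that starts from $x$. Applying Lemma 1 to the constant function $p_0$ gives $\|p_0(s)-f_x(s)\|\le s\|H(x)\|$. Since $H$ is 2-Lipschitz, induction on $i$ gives
$$\|p_i(s)-f_x(s)\|\le\frac{2^is^{i+1}}{(i+1)!}\|H(x)\|\le s^{i+1}\|H(x)\|. \tag{2}$$
Thus Lemma 3 applies with $\eta=\varepsilon^k$.

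**Theorem 1.** *If $\varepsilon^kT\le1$, then the net of level $k$ has global error at most $30\,\varepsilon^k\sqrt T$ on every normed Markov game.*

### 3.3 The Midpoint Method

The explicit midpoint method uses two backups per interval:
$$y_n=x_n+\tfrac\varepsilon2H(x_n),\qquad v_n=H(y_n),\qquad x_{n+1}=x_n+\varepsilon v_n.$$
The *midpoint strategy* of either player uses the actions that are optimal for $y_n$ throughout interval $n$.

A single step can have an error of order $\varepsilon^2$. However, each coordinate of $H$ is either convex or concave. At any one location the switching errors therefore have the same sign, and we can bound them by a telescoping sum.

**Lemma 4.** *Run $M\le1/\varepsilon$ midpoint steps from any vector $x_0$. Let $H_t$ be $H$, or $H$ with one player frozen to the midpoint strategy, and let $\dot g=H_t(g)$. Then, for an absolute constant $C$,*
$$\|x_M-g(M\varepsilon)\|\le\|x_0-g(0)\|+C\varepsilon^2\|H(x_0)\|.$$

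**Theorem 2.** *Let $T\ge1$ and $\pi\le T^{-1/2}$. With $O(T^{5/4}/\sqrt\pi)$ intervals and backups, the midpoint method computes $f(T)$ to precision $\pi$ in every normed Markov game, and both midpoint strategies are $\pi$-optimal. It takes $O(|\mathcal M|\,T^{5/4}/\sqrt\pi)$ arithmetic operations.*

## 4 Lower Bounds for Normed Markov Games

In this section $T$ is sufficiently large, and $\kappa=T^{-1/2}$. Let $\mathcal N$ be the set of indices $n$ with $[t_n,t_{n+1}]\subseteq[T/2,T]$.

We describe our games with real probabilities. The theorems rest on strict inequalities between finitely many values and outputs of nets. These depend continuously on the probabilities, so the theorems also hold with rational probabilities.

### 4.1 Clocks

Consider a chain $e_{\lceil2T\rceil}\to\dots\to e_1\to e_0$ in which $e_0$ is absorbing. A *clock* is a distribution on two adjacent locations of this chain. Let $E(t)$ be the probability of reaching $e_0$ from the clock within time $t$. The function $E$ is increasing, and it can be as steep as Lemma 2 allows, up to a constant.

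**Lemma 5.** *For all $\tau\in[T/2,T]$ and $\theta\in[\frac14,\frac34]$, there is a clock such that $E(0)=0$, $E(\tau)=\theta$, the function $\log(1-E)$ is concave, and $\dot E(t)=\Theta(\kappa)$ whenever $|t-\tau|\le1$.*

### 4.2 The Hub Game

It is convenient to work with the signed value $2f-1$, so that the payoff at the deadline is $+1$ in $G$ and $-1$ elsewhere. We also allow payoff $0$. A location with payoff $0$ stands for two copies with the same owner and actions. One copy is in $G$, the other is not, and they are always entered with equal probability. Averaging over the two copies commutes with $H$. Hence the averaged values and the averaged nets are exactly those of the game with payoff $0$.

Fix $k\ge2$, and let $\varepsilon\le c_k/T$ for a sufficiently small constant $c_k$. Give $e_0$ payoff $+1$, and give the rest of the chain payoff $-1$. Add a *mirror chain* with the opposite payoffs.

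For $n\in\mathcal N$, let $\tau_n=t_n+\varepsilon/2$, and take a clock with $E_n(\tau_n)=\frac12$. For $\delta\le\frac12$, the function
$$\gamma_n=(1-\delta)(2E_n-1)$$
vanishes at $\tau_n$. Within distance one of $\tau_n$, it satisfies $c_0\kappa\le\dot\gamma_n\le C_0\kappa$ for absolute constants $c_0,C_0>0$. We choose
$$\delta=\frac{c_0\kappa\varepsilon}{3\cdot2^{k+1}k!},\qquad\text{so that}\qquad\gamma_n(t_n)\le-24\delta,\quad\gamma_n(t_{n+1})\ge24\delta. \tag{3}$$

All remaining locations have payoff $0$.

- The initial location is the *hub* $h\in L_r$. It has an idle action, which is a self-loop, and one action for each $n\in\mathcal N$.
- Action $n$ leads to $l^r_{n,k-1}$ with probability $\frac14$ and to $l^s_{n,k-1}$ with probability $\frac34$.
- For $j>1$, the only successor of $l^r_{n,j}$ is $l^r_{n,j-1}$, and that of $l^s_{n,j}$ is $l^s_{n,j-1}$.
- At $l^r_{n,1}\in L_r$ and $l^s_{n,1}\in L_s$, the owner either *returns* to $h$ or *exits*. An exit leads to $e_0$ with probability $\delta$. Otherwise it leads from $l^r_{n,1}$ to clock $n$, and from $l^s_{n,1}$ to the mirror image of that clock.

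The two exits are thus worth $\delta+\gamma_n$ and $\delta-\gamma_n$, respectively. The game has size $O(T/\varepsilon)$.

To see how it works, take $k=2$ and treat the value of the hub as zero. If action $n$ is played when too much time remains, the safety player profits from exiting. If too little time remains, neither player exits. In between lies a window of length $\Theta(\varepsilon)$ in which only the reachability player wants to exit. She gets the opportunity with probability $\Theta(\varepsilon)$, and then gains $\Theta(\kappa\varepsilon)$. Otherwise play returns to the hub, where she can try another action.

For $A\subseteq\mathcal N$, let $\mathcal M_A$ be the game in which the hub keeps only the idle action and the actions in $A$. Let $u_A(t)$ be the signed value of its hub.

**Lemma 6.** *We have $u_{\mathcal N}(T)=\Omega(\varepsilon^k\sqrt T)$.*

**Lemma 7.** *If $k=2$, then $u_A(T)=O(|A|\,\varepsilon^3/\sqrt T)$ for every $A\subseteq\mathcal N$.*

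### 4.3 Strategies and Backups

These two lemmas show that a constant fraction of the actions is needed to collect half of the available gain. A backup reveals only one action per location, so they also give a lower bound on backups.

**Theorem 3.** *There are constants $c,T_0>0$ such that the following hold for all $T\ge T_0$ and $0<\pi\le cT^{-3/2}$.*

1. *There is a normed Markov game of size $O(T^{5/4}/\sqrt\pi)$ in which every $\pi$-optimal strategy of the reachability player uses at least $cT^{5/4}/\sqrt\pi$ different actions at a single location. In particular, no such strategy has fewer intervals.*
2. *Every deterministic backup algorithm that approximates the value of all normed Markov games to precision $\pi$ makes at least $cT^{5/4}/\sqrt\pi$ backups on this game.*

For example, every fixed explicit Runge–Kutta method uses $O(T/\varepsilon)$ backups. Its worst-case global error is therefore $\Omega(\varepsilon^2\sqrt T)$ for $T\ge T_0$ and $\varepsilon\le1/T$, whatever its classical order.

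### 4.4 Double $\varepsilon$-Nets and Higher Levels

Nets inspect every action, so they require a different argument. Within one interval, each level of a net carries information across one more transition. The paths in the hub game are just long enough to keep the profit of action $n$ from reaching the hub during interval $n$. By the next grid point, the profit has become a loss.

**Lemma 8.** *On $\mathcal M_{\mathcal N}$, the net of level $k$ assigns signed value $0$ to the hub at every grid point.*

Combining Lemmas 6 and 8 with Theorem 1 gives the order of the error.

**Theorem 4.** *For every $k\ge2$ there are constants $c_k,T_k>0$ such that, for $T\ge T_k$ and $\varepsilon\le c_k/T$, the worst-case global error of the net of level $k$ over all normed Markov games is $\Theta(\varepsilon^k\sqrt T)$.*

Let $N_k(T,\pi)$ be the least $N$ such that every uniform grid with at least $N$ intervals gives global error at most $\pi$ on all games. If $T\ge T_k$ and $\pi$ is at most a small constant times $T^{1/2-k}$, then the critical step size $(\pi/\sqrt T)^{1/k}$ lies in the range of Theorem 4. Hence
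$$N_k(T,\pi)=\Theta\big(T^{1+1/(2k)}\pi^{-1/k}\big).$$

### 4.5 Absorbing Goals

In the hub game, play can leave the goal region. This is allowed in [6], but many applications have an absorbing goal. All values then increase with $t$, so the mirror chain is unavailable. We can replace it by a constant, which decreases *relative to* a hub whose value slowly rises. The price is a smaller range of precisions.

**Theorem 5.** *For $\pi\le cT^{-5/2}$, Theorem 3 also holds for games whose goal region is a single absorbing location, with the safety player in part 1.*

## 5 Conclusion

At high precision, double nets have the best dependence on $\pi$ that is possible for the intervals of a strategy or for deterministic backups. The exponent of $T$ drops from $3/2$ to $5/4$ and no further. At level $k\ge2$, the exponent for nets drops from $1+1/k$ to exactly $1+1/(2k)$.

Our hard games use both players, and their number of actions grows with $T$ and $1/\pi$. We have not determined the corresponding bounds for one player, for a bounded number of actions, for lower precisions, or for randomised algorithms that output only the value.

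## A Proof of Lemma 1

The map $F_t(x)=x+H_t(x)$ is nonexpansive, and
$$\frac d{dt}\,e^t(p-g)=e^t\big(F_t(p)-F_t(g)+r\big).$$
Hence $\varphi(t)=e^t\|p(t)-g(t)\|$ satisfies
$$\varphi(t)\le\varphi(0)+\int_0^t\big(\varphi(s)+e^s\|r(s)\|\big)\,ds.$$
Gronwall's inequality gives $\varphi(t)\le e^t(\varphi(0)+\int_0^t\|r\|)$, which is the first claim.

For the second claim, let $R(s)=\int_0^sr$. The function $p-R$ has residual $H_t(p)-H_t(p-R)$, whose norm is at most $2\|R\|$. Apply the first claim to $p-R$, and add $\|R(t)\|$. ∎

## B Proof of Lemma 2

The bound $1$ follows from (1) and $f(t)\in[0,1]^L$.

For the other bound, rescale the time interval to $[0,1]$. The sets of strategies then do not depend on $t$, and the number $X$ of transitions is Poisson with mean $t$. Given $X=j$, the transition times are $j$ ordered uniform points, regardless of $t$. Every pair of strategies therefore has a payoff of the form
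$$\sum_je^{-t}\frac{t^j}{j!}\,b_j,$$
where the numbers $b_j\in[0,1]$ are independent of $t$.

The derivative of this payoff is $\mathbb E[(X/t-1)(b_X-\frac12)]$. Its absolute value is at most $\mathbb E|X-t|/(2t)\le1/(2\sqrt t)$. So each payoff changes by at most $\sqrt{t'}-\sqrt t$ between $t$ and $t'>t$. Suprema and infima preserve this bound, and letting $t'\to t$ proves the claim. ∎

## C Proof of Lemma 3

Let $\mathcal E_j=\sum_{i<j}\eta\Delta_i\|H(z_i)\|$. By Lemma 1, exact solutions never move apart. Induction therefore gives $\|z_j-f(\tau_j)\|\le\mathcal E_j$. Consequently $\|H(z_j)\|\le\|\dot f(\tau_j)\|+2\mathcal E_j$, and
$$\mathcal E_{j+1}\le(1+2\eta\Delta_j)\mathcal E_j+\eta\Delta_j\|\dot f(\tau_j)\|.$$
For $s\in(\tau_j,\tau_{j+1}]$, Lemma 2 gives $\|\dot f(\tau_j)\|\le2/\sqrt{1+\tau_j}\le2/\sqrt s$. Hence
$$\mathcal E_m\le e^{2\eta T}\eta\int_0^T\frac2{\sqrt s}\,ds=4e^{2\eta T}\eta\sqrt T.\qquad∎$$

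## D Proof of Lemma 4

Let $\mu=\|H(x_0)\|$. Since $H$ is 2-Lipschitz and $\varepsilon\le1$, we have
$$\|v_n-H(x_n)\|\le\varepsilon\|H(x_n)\|,\qquad\|H(x_{n+1})-H(x_n)\|\le4\varepsilon\|H(x_n)\|.$$
As $M\varepsilon\le1$, all the vectors $H(x_n)$ and $v_n$ are $O(\mu)$. It follows that $y_{n+1}-y_n=\varepsilon v_n+O(\varepsilon^2\mu)$, and hence that $v_{n+1}-v_n=O(\varepsilon\mu)$. Thus
$$y_n+\varepsilon v_n=y_{n+1}+O(\varepsilon^2\mu),\qquad y_{n+1}-\varepsilon v_{n+1}=y_n+O(\varepsilon^2\mu). \tag{4}$$

Let $p$ interpolate the vectors $x_n$ linearly, and put $r=\dot p-H_t(p)$. At offset $s\in[-\varepsilon/2,\varepsilon/2]$ from the centre of interval $n$, we have $\dot p=v_n$ and $p=y_n+sv_n+O(\varepsilon^2\mu)$.

Fix a location $l$, and let $a$ be its optimal action for $y_n$. Define
$$\phi_n(s)=H(y_n+sv_n)(l),\qquad\Gamma_n(s)=\sigma\big(\phi_n(s)-v_n(l)-sQ_av_n\big),$$
where $\sigma=1$ if $l\in L_r$ and $\sigma=-1$ otherwise. The function $\Gamma_n$ is convex and nonnegative, and $\Gamma_n(0)=0$. Whether or not $l$ is frozen, we have
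$$r(l)=-sQ_av_n+O\big(\Gamma_n(s)+\varepsilon^2\mu\big). \tag{5}$$
The first term integrates to zero over a whole interval, and to $O(\varepsilon^2\mu)$ over part of an interval.

To bound the second term, put $d_n^+=\phi_n(\varepsilon)-\phi_n(0)$ and $d_n^-=\phi_n(0)-\phi_n(-\varepsilon)$. Both are $O(\varepsilon\mu)$. Convexity gives
$$\Gamma_n(s)\le\Gamma_n(\varepsilon)+\Gamma_n(-\varepsilon)=\sigma(d_n^+-d_n^-).$$
By (4), both $d_n^+$ and $d_{n+1}^-$ equal $v_{n+1}(l)-v_n(l)+O(\varepsilon^2\mu)$. Therefore
$$\sum_{n<M}\sigma(d_n^+-d_n^-)=\sigma(d_{M-1}^+-d_0^-)+O(M\varepsilon^2\mu)=O(\varepsilon\mu).$$
Integrating (5) now gives $\|\int_0^tr\|=O(\varepsilon^2\mu)$ for every $t\le M\varepsilon$. The second part of Lemma 1 completes the proof. ∎

## E Proof of Theorem 2

Divide $[0,T]$ into $\lceil T\rceil$ equal blocks, whose length lies in $[\frac12,1]$. Divide each block into steps of length $\varepsilon$, where $\varepsilon^2T\le1$. Let $z_j$ be the approximation at the start of block $j$.

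By Lemma 4, the hypothesis of Lemma 3 holds with $\eta=2C\varepsilon^2$. Hence
$$\sum_jC\varepsilon^2\|H(z_j)\|=O(\varepsilon^2\sqrt T).$$
Now apply Lemma 4 block by block. It shows that this sum bounds the distance from the final approximation to $f(T)$, and also to the payoff guaranteed by either midpoint strategy.

It suffices to take $\varepsilon=\Theta(\sqrt\pi\,T^{-1/4})$ with a small constant. The condition $\varepsilon^2T\le1$ then follows from $\pi\le T^{-1/2}$. Each backup takes $O(|\mathcal M|)$ operations. ∎

## F Proof of Lemma 5

Let $X_t$ be Poisson with mean $t$. The probability of reaching $e_0$ from $e_j$ within time $t$ is $\Pr[X_t\ge j]$. Choose $j$ such that
$$\Pr[X_\tau\ge j]\ge\theta\ge\Pr[X_\tau\ge j+1],$$
and mix $e_j$ and $e_{j+1}$ so that $E(\tau)=\theta$. Chebyshev's inequality gives $|j-\tau|\le2\sqrt\tau$. Thus both locations exist, and $E(0)=0$.

The derivative of $\Pr[X_t\ge j]$ is $e^{-t}t^{j-1}/(j-1)!$. By Stirling's formula, this is $\Theta(\kappa)$ when $t=\Theta(T)$ and $|j-t|=O(\sqrt T)$. The same holds for $j+1$.

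Finally, $\dot E(t)=e^{-t}t^{j-1}(a+bt)$ for some $a,b\ge0$, so $\dot E$ is a log-concave probability density. The tail function of a log-concave density is log-concave [8], and here that tail function is $1-E$. ∎

## G Proofs of Lemmas 6 and 7

Define the monotone linear operator
$$(Dx)(t)=\int_0^te^{-(t-s)}x(s)\,ds.$$
It satisfies $\int_0^T(x-Dx)=(Dx)(T)$. If $x$ is nonnegative and nondecreasing, then so is $Dx$, and $Dx\le x$.

By (1), a location with payoff $0$ has value $Dx$, where $x$ is the expected value of its successor under the optimal action. Writing $u=u_A$, we obtain $u(0)=0$ and
$$\dot u=\max\Big\{0,\ \max_{n\in A}D^{k-1}(u+I_n)-u\Big\}, \tag{6}$$
where
$$I_n=\tfrac14(\gamma_n+\delta-u)_+-\tfrac34(\gamma_n-\delta+u)_+.$$
In particular, $u$ is nonnegative and nondecreasing.

**Proof of Lemma 6.** Let $A=\mathcal N$. We may assume that $u(T)\le\delta/4$, because $\varepsilon^{k-1}T\le1$ implies $\delta=\Omega(\varepsilon^k\sqrt T)$.

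Put $\omega=\delta/(2C_0\kappa)$. Then $\omega=\Theta(\varepsilon)$ and $\omega\le\varepsilon/2$. Up to time $\tau_n+\omega$ we have $\gamma_n\le\delta/2$, so the negative term of $I_n$ vanishes. On $[\tau_n,\tau_n+\omega]$ we also have $\gamma_n\ge0$, so $I_n\ge\delta/8$.

The operator $D^{k-1}$ is convolution with $e^{-s}s^{k-2}/(k-2)!$. On $[\tau_n+\omega/2,\tau_n+\omega]$ we therefore have
$$D^{k-1}I_n\ge\frac\delta{8e}\cdot\frac{(\omega/2)^{k-1}}{(k-1)!}=\Omega(\kappa\varepsilon^k).$$
These windows are disjoint, and their total length is $\Omega(T)$. By (6), the function $\dot u+u-D^{k-1}u$ is $\Omega(\kappa\varepsilon^k)$ on them, and it is nonnegative everywhere. Its integral over $[0,T]$ is
$$u(T)+\sum_{j=1}^{k-1}(D^ju)(T)\le k\,u(T).$$
Hence $u(T)=\Omega(\kappa\varepsilon^kT)=\Omega(\varepsilon^k\sqrt T)$. ∎

For Lemmas 7 and 8 we need an auxiliary estimate. Put
$$\Phi(z)=\tfrac14(z+\delta)_+-\tfrac34(z-\delta)_+.$$
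Then $\Phi(z)=0$ for $z\le-\delta$, and $\Phi(z)=\delta-z/2$ for $z\ge\delta$. For all $z$ we have $\Phi(z)\le\delta-z_+/2$. For a function $x$ on $[0,\varepsilon]$, let $(Jx)(s)=\int_0^sx$.

**Lemma 9.** *Let $z$ be continuous, with $|z(s)-\gamma_n(t_n+s)|\le\delta$ on $[0,\varepsilon]$. Then $(J^j\Phi(z))(\varepsilon)\le-\delta\varepsilon^j$ for $1\le j\le k-1$.*

**Proof.** We have $\Phi(z(s))\le2\delta-\frac12c_0\kappa(s-\varepsilon/2)_+$. Integrating $j$ times and using (3) gives
$$(J^j\Phi(z))(\varepsilon)\le2\delta\varepsilon^j-\frac{c_0\kappa\varepsilon^{j+1}}{2^{j+2}(j+1)!}\le-\delta\varepsilon^j.\qquad∎$$

**Proof of Lemma 7.** Since $u\ge0$, we have $I_n\le\Phi(\gamma_n)$. Let $\beta_n=D\Phi(\gamma_n)$. As $Du\le u$, equation (6) gives $\dot u\le\sum_{n\in A}(\beta_n)_+$.

By (3), the function $\beta_n$ vanishes up to $t_n$. On $[t_n,t_{n+1}]$ it is at most $\delta\varepsilon$. On that interval $|\Phi(\gamma_n)|=O(\kappa\varepsilon)$, and the kernel of $D$ is $1-O(\varepsilon)$. Lemma 9 therefore gives
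$$\beta_n(t_{n+1})\le-\delta\varepsilon+O(\kappa\varepsilon^3)<0.$$
After $t_{n+1}$ we have $\Phi(\gamma_n)<0$, so $\beta_n$ stays negative. Hence $u(T)\le|A|\,\delta\varepsilon^2=O(|A|\kappa\varepsilon^3)$. ∎

## H Proof of Theorem 3

Take $k=2$. By Lemmas 6 and 7, there are constants $a,b>0$ such that, whenever $|A|\le aT/\varepsilon$, the values of $\mathcal M_{\mathcal N}$ and $\mathcal M_A$ differ by at least $b\varepsilon^2\sqrt T$.

Choose $\varepsilon$ such that $T/\varepsilon$ is an integer and $3\pi\le b\varepsilon^2\sqrt T\le12\pi$. If $\pi\le cT^{-3/2}$ with $c$ small, then $\varepsilon\le c_2/T$, as the construction requires. Moreover, $T/\varepsilon=\Theta(T^{5/4}/\sqrt\pi)$.

For part 1, let $A$ be the set of non-idle actions that a strategy ever uses at either copy of the hub. The strategy is also a strategy in $\mathcal M_A$, so it guarantees at most the value of that game. If it is $\pi$-optimal, then $|A|>aT/\varepsilon$. At least half of these actions are used at one of the two copies.

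For part 2, run the algorithm on $\mathcal M_{\mathcal N}$, and let $A$ be the set of non-idle hub actions returned by its backups. Each backup adds at most two actions to $A$. Every returned action is still the first optimal action for the same query in $\mathcal M_A$. By induction on the queries, the algorithm behaves identically on the two games. Their values therefore differ by at most $2\pi$, which forces $|A|>aT/\varepsilon$. ∎

## I Proof of Lemma 8

Consider the interval $[t_m,t_{m+1}]$ and an index $n\in\mathcal N$. Let $z_i(s)$ be the approximation of $\gamma_n$ obtained from $p_i(s)$. The net is exact at $e_0$, and it assigns opposite values to the two chains. It therefore values the exits at $\delta+z_i$ and $\delta-z_i$.

By Theorem 1 and (2), the following errors are $O(\varepsilon^2\sqrt T)$. Since $\varepsilon\le c_k/T$, we can choose $c_k$ so that
$$|z_0-\gamma_n(t_m)|\le\delta,\qquad|z_i(s)-\gamma_n(t_m+s)|\le\delta\quad(1\le i\le k). \tag{7}$$

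Let $w_i(s)\in\mathbb R^{k-1}$ be the vector whose $j$th component is
$$\tfrac14p_i(s)(l^r_{n,j})+\tfrac34p_i(s)(l^s_{n,j}).$$
The constant vector $w_0$ holds the values at $t_m$. Let $\iota$ be the first unit vector. Let $S$ be the shift with $(Sw)_1=0$ and $(Sw)_j=w_{j-1}$, and put $B=S-\mathrm{Id}$.

If $p_i$ vanishes at the hub, then $w_{i+1}=w_0+J(Bw_i+\Phi(z_i)\iota)$. Consequently, if $p_0,\dots,p_{i-1}$ vanish at the hub, then
$$w_i(s)=\sum_{d=0}^i\frac{s^dB^d}{d!}\,w_0+\sum_{d=0}^{i-1}\big(J^{d+1}\Phi(z_{i-1-d})\big)(s)\,B^d\iota. \tag{8}$$
The component $(B^d\iota)_j$ is $0$ for $d<j-1$, is $1$ for $d=j-1$, and is $O(1)$ otherwise.

We prove the following invariant by induction on $m$: at $t_m$ the hub has value zero, $w_0=0$ for $n\ge m$, and $w_0\le0$ for $n<m$. It holds for $m=0$.

For the inductive step, it suffices to check two properties of the right-hand side of (8), for every $n$:

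- (a) for $i\le k-1$, its last component is nonpositive on $[0,\varepsilon]$;
- (b) for $i=k$ and $s=\varepsilon$, it is zero if $n>m$, and nonpositive if $n\le m$.

Indeed, (a) says that no action is better than idling. Induction on $i$ then shows that (8) is valid and that $p_i$ vanishes at the hub for all $i\le k$. Property (b) gives the rest of the invariant.

*Case $m<n$.* By (3) and (7), every $z_i$ is at most $-\delta$. Both sums in (8) vanish.

*Case $m=n$.* Here $w_0=0$ and $\Phi(z_0)=0$. For $i\le k-1$, the only term that can contribute to the last component has $i=k-1$ and $d=k-2$. It involves $\Phi(z_0)$, so it vanishes. This proves (a).

All the functions $\Phi(z_i)$ are $O(\kappa\varepsilon)$ on this interval. Since $k-j\ge1$, Lemma 9 and (7) give
$$w_k(\varepsilon)_j=\big(J^j\Phi(z_{k-j})\big)(\varepsilon)+O(\kappa\varepsilon^{j+2})\le-\delta\varepsilon^j+O(\kappa\varepsilon^{j+2})<0.$$
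This proves (b).

*Case $m>n$.* We show that both sums in (8) are nonpositive for all $i\le k$. The matrix in the first sum is
$$\sum_{b=0}^i\frac{s^bS^b}{b!}\sum_{d=0}^{i-b}\frac{(-s)^d}{d!}.$$
Its entries are nonnegative because $s\le1$. As $w_0\le0$, the first sum is nonpositive.

For the second sum, let $Z=\gamma_n(t_m)\ge24\delta$. By Lemma 2, the function $\gamma_n$ increases by $O(\kappa\varepsilon)=O(Z)$ on this interval. By (7), every $\Phi(z_i)=\delta-z_i/2$ thus lies between $-O(Z)$ and $-Z/4$. Component $j$ of the second sum is zero if $i<j$. Otherwise it is at most
$$-\frac{Zs^j}{4\,j!}+O(Zs^{j+1}),$$
which is nonpositive because $s\le\varepsilon$ is small. ∎

## J Proof of Theorem 5

**The game.** We use unsigned probabilities, the goal region $\{e_0\}$, and an absorbing non-goal location $\bot$. Put
$$\alpha=1/T,\qquad\lambda=1-\alpha,\qquad q=K\varepsilon\sqrt T,$$
where the constant $K\ge1$ is chosen below. Assume that $\varepsilon\le T^{-3/2}/K$, so that $q\le1/T$. For each $n\in\mathcal N$, Lemma 5 provides a clock with $E_n(t_n)=1-e^{-\alpha t_n}$.

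There is an initial hub $h\in L_s$, and a location $l_n\in L_r$ for each $n\in\mathcal N$. Every action at these locations leads to $e_0$ with probability $\alpha$. With the remaining probability it behaves as follows.

- The idle action at $h$ stays at $h$.
- Action $n$ at $h$ leads to $l_n$, $\bot$ and $e_0$ with probabilities $1-q$, $qe^{-\alpha t_n}$ and $q(1-e^{-\alpha t_n})$, respectively.
- At $l_n$, one action returns to $h$, and the other enters clock $n$.

Define $\mathcal M_A$ as before. In that game, put
$$\psi(t)=e^{\alpha t}(1-f(h,t))-1,\qquad d_n(t)=e^{\alpha t}(1-E_n(t))-1,\qquad b_n(t)=e^{\alpha(t-t_n)}-1.$$
In this proof, let $(Dx)(t)=\lambda\int_0^te^{-\lambda(t-s)}x(s)\,ds$. Equation (1) gives $e^{\alpha t}(1-f(l_n,t))-1=D\min(\psi,d_n)$. It follows that $\psi(0)=0$ and
$$\dot\psi/\lambda=\max\Big\{0,\ \max_{n\in A}\,(1-q)D\min(\psi,d_n)+qb_n-\psi\Big\}. \tag{9}$$
In particular, $\psi$ is nonnegative and nondecreasing.

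By Lemma 5, the function $\log(1+d_n)$ is concave, and it vanishes at $0$ and $t_n$. Within distance one of $t_n$, its derivative is $\alpha-\dot E_n/(1-E_n)=-\Theta(\kappa)$. Comparing it with its chords and with its tangent at $t_n$ gives:

- (i) $d_n\ge0$ on $[0,t_n]$, and $d_n(t)=\Omega(\kappa\min(1,t_n-t))$ on $[T/2,t_n]$;
- (ii) $-d_n(t_n+s)=\Omega(\min(\kappa s,1))$ for $s\ge0$;
- (iii) $-d_n(t_n+s)=O(\kappa s)$ for $0\le s\le1$.

The constants here do not depend on $K$.

**Each action contributes little.** We have $\min(\psi,d_n)\le\psi+\min(0,d_n)$ and $D\psi\le\psi$. Hence (9) gives $\dot\psi\le\sum_{n\in A}(\beta_n)_+$, where
$$\beta_n=(1-q)D\min(0,d_n)+qb_n.$$
This function is nonpositive up to $t_n$. In particular, $\psi=0$ on $[0,T/2]$.

At a time $t_n+s\le T$ with $s\ge0$, we have $qb_n\le2q\alpha s=2K\kappa\varepsilon s$. Applying (ii) to the last $\min(s/2,1)$ time units gives
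$$-D\min(0,d_n)=\Omega\big(\min(s,1)\min(\kappa s,1)\big).$$
For $1\le s\le T$ this is $\Omega(\alpha s)$, which outweighs $2q\alpha s$ because $q\le1/T$. For $s\le1$ it is $\Omega(\kappa s^2)$. Thus $\beta_n$ is positive only when $s=O(K\varepsilon)$, and
$$\psi(T)=O(|A|K^3\kappa\varepsilon^3). \tag{10}$$

**All actions together contribute $\Omega(\varepsilon^2\sqrt T)$.** Let $A=\mathcal N$. We may assume that $\psi(T)\le\varepsilon^2\sqrt T$. Then $\psi\le\kappa\varepsilon$ and $q\psi\le\kappa\varepsilon^2$ on $[0,T]$.

Write $\min(\psi,d_n)=\psi-(\psi-d_n)_+$. By (i), and because $\psi=0$ on $[0,T/2]$, the last term vanishes before time $t_n-O(\varepsilon)$. By (i) and (iii), it is $O(\kappa\varepsilon)$ up to time $t_{n+1}$. Hence $D(\psi-d_n)_+\le C'\kappa\varepsilon^2$ on $[t_n,t_{n+1}]$, with $C'$ independent of $K$.

Choose $K=2C'+4$. On the second half of $[t_n,t_{n+1}]$ we have $qb_n\ge K\kappa\varepsilon^2/2$, so (9) gives
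$$\dot\psi/\lambda+\psi-D\psi\ \ge\ qb_n-qD\psi-C'\kappa\varepsilon^2\ \ge\ \kappa\varepsilon^2.$$
These half-intervals have total length $\Omega(T)$. The left-hand side is nonnegative everywhere, and its integral over $[0,T]$ is
$$\big(\psi(T)+(D\psi)(T)\big)/\lambda\le2\psi(T)/\lambda.$$
Therefore
$$\psi(T)=\Omega(\varepsilon^2\sqrt T). \tag{11}$$

**Completing the proof.** The value of the game is $1-(1+\psi(T))/e$, so (10) and (11) take the place of Lemmas 7 and 6. The argument of Appendix H now applies to the safety player, with $\varepsilon^2\sqrt T=\Theta(\pi)$. The condition $\varepsilon\le T^{-3/2}/K$ holds when $\pi\le cT^{-5/2}$ for a sufficiently small constant $c$. ∎
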